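# How much can a certified conversion checker skip?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lennon-Bertrand showed that injectivity properties, without normalisation, suffice to certify the answers of a conversion checker for Martin-Löf type theory. We prove a lower bound that limits how far this extends to optimised checkers. For every function f definable with n universes, we construct terms tₖ and t′ₖ of the theory with n+1 universes that differ only in the domains of their abstractions. Their typing derivations have size polynomial in k, but any derivation of tₖ ≡ t′ₖ uses the β-rule more than f(k) times.

Consider then a checker that starts with an equality test ignoring domains. For one universe it is sound, but Peano arithmetic cannot prove this. For an infinite hierarchy, type theory with the same hierarchy cannot prove it. The same terms give a speed-up of untyped βη-conversion over typed conversion. The proof combines a quantitative refinement of the set model, which takes one inaccessible cardinal per universe, with a Dialectica translation that keeps a type variable out of the motives of all eliminators.

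## 1 Introduction

**Certifying without normalising.** A kernel cannot be proved terminating in the theory it implements. Lennon-Bertrand [17] shows that the rest of its certification can be separated from termination. In particular, *positive soundness*, the statement that accepted pairs of well-typed terms are convertible, follows from injectivity of type constructors. For related theories, injectivity has since been proved without normalisation [5], even in primitive recursive arithmetic [7]. The next step proposed in [17] is to certify optimised checkers in the same way. We show that a very small optimisation already makes this impossible in a weak meta-theory.

**A shortcut.** The untyped checker of [17] never reads the domain A of an abstraction λx:A.t, so an implementation may delete domains. An implementation may also test its inputs for syntactic equality before reducing them. Each change is easy to justify: the first does not affect any run, and the second is the reflexivity rule.

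Together, they accept at once any two terms of the same type that agree up to domains. We call such terms *twins*. In the theory of [17], twins are convertible. We ask how large the derivations must be.

**Motives.** Domains are known to matter in non-normalising pure type systems [2, 12]. This gives no bound for a normalising predicative theory, and neither does the mere existence of long computations. Those computations come from recursors, whose motives are *not* deleted. Twins must therefore agree on every motive and every type argument. Without recursors, finitely stratified polymorphism represents only the fourth Grzegorczyk class [16].

We thus need a method for bounding the size of derivations of true equations from below. We also need to run an arbitrary computation at a type that no recursor mentions.

**Summary of results.** Write MLTTₙ for the theory with n cumulative universes, so that MLTT₁ is the theory of [17]. Write Tₙ for its usual algebraic presentation. A function is *n-definable* if a closed term of Tₙ computes it. We allow 0 ≤ n ≤ ω, and read n+1 as ω when n = ω. We work in ZFC with one inaccessible cardinal per universe.

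**Theorem 1 (Lower bound).** *Let f be n-definable. In MLTTₙ₊₁ there are twins tₖ, t′ₖ of type ℕ in the context Y : U₀ such that:*

1. *their typing derivations can be computed in time polynomial in k;*
2. *every derivation of Y : U₀ ⊢ tₖ ≡ t′ₖ : ℕ has more than f(k) instances of the β-rule for functions.*

**Theorem 2 (Unprovability).** *Consider any conversion checker for MLTTₙ₊₁ that accepts twins in polynomial time. Its positive soundness is not provable in Tₙ. For n = 0, it is not provable in Peano arithmetic (PA) either, even with all true Π₁ sentences as axioms.*

| Object theory | Derivation sizes outgrow | Positive soundness is unprovable in |
|---|---|---|
| MLTT₁ | the provably total functions of PA | PA |
| MLTTₙ₊₁ | the n-definable functions | Tₙ |
| MLTT_ω | the ω-definable functions | T_ω |

*Figure 1. The price of accepting twins quickly.*

Sec. 2 sets up the systems. Sec. 3 gives the lower-bound method, and Sec. 4 builds the terms to which it applies. Sec. 5 proves the two theorems, and Sec. 6 discusses related work.

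## 2 The declarative system and the shortcut

### 2.1 Definitions

**The type systems.** MLTT₁ is the declarative system of [17, App. A]. It has Π- and Σ-types with their η-rules, types ℕ, Empty and Id, and a universe U₀. The eliminators rec, abort and J accept any type as motive. We write rec(t; u; x.y.v) for recursion on t with base u and step v, omitting the motive. Conversion is typed. It is generated by the equivalence, congruence, type conversion, computation and η-rules.

MLTTₙ has Russell-style universes Uᵢ for i < n, each closed under the type formers. Whenever i+1 < n, we have Uᵢ : Uᵢ₊₁, and judgments at Uᵢ also hold at Uᵢ₊₁.

Derivations are trees. The *cost* of a derivation is its number of instances of the rule (λx:A.t) u ≡ t[u/x]. We write k̄ for the numeral Sᵏ0.

**Definable functions.** Tₙ is the initial category with families with the same type formers and n cumulative Tarski-style universes; see [7, §2.1] for this style of presentation. A function f is n-definable if there is a closed F : ℕ → ℕ in Tₙ such that, for all k, F k̄ is convertible to the numeral for f(k).

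We use the following classical facts only in Sec. 5.

**Fact 3.** *Let R be primitive recursive. If PA with all true Π₁ sentences proves ∀x∃y R(x,y), then some 0-definable w satisfies R(x,w(x)) for all x. If Tₙ proves it, with ∃ read as Σ, then some n-definable w does.*

The first part is the Gödel–Kreisel theorem [13], since T₀ contains System T. For the second, take the first projection of the proof and use canonicity [6, 18].

### 2.2 The shortcut

The *shortcut checker* accepts if its inputs coincide after deleting domains. Otherwise it runs the untyped checker of [17].

**Proposition 4.** *In MLTT₁ twins are convertible, so the shortcut checker is positively sound.*

*Proof.* By [17, §§2.2, 4.2], the untyped checker terminates on well-typed inputs, and both of its answers are sound. Let t, t′ be twins. Since t ≡ t, the checker accepts (t,t). Neither its reduction machine nor its comparison rules inspect a domain, so it also accepts (t,t′). Hence t ≡ t′. ∎

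This proof uses termination to establish soundness.

### 2.3 Indexed Church numerals

We reserve a variable Y : U₀. A *scheme* is a term Z of type 𝕊 := U₀ → U₀, and we write [Z] for the type Z Y. For I : U₀, define

> Z ⇒ Z′ := λV. Z V → Z′ V,
>
> ⋀(i:I) Z := λV. Πi:I. Z V.

For X : ℕ → ℕ → 𝕊 and m : ℕ, define

> Ch(X,m) := (⋀(i:ℕ) ⋀(j:ℕ) (X i (S j) ⇒ X (S i) j)) ⇒ X 0 m ⇒ X m 0,
>
> Num(m) := ΠX : ℕ → ℕ → 𝕊. [Ch(X,m)].

An element of Num(m) iterates a step function, moving one unit at a time from the second index to the first. With X⁺ := λi j. X i (S j), we have

> zero := λX s z. z, of type Num(0),
>
> succ := λm c X s z. s m 0 (c X⁺ (λi j. s i (S j)) z), of type Πm. Num(m) → Num(S m).

Here and below, omitted domains are those dictated by the stated type.

An expression or context is *plain* if Y does not occur in it. A term is *discreet* if Y occurs in it only inside domains of abstractions. Plain terms, zero and succ are discreet. Discreet terms are closed under abstraction, application and substitution of plain terms. If t : ℕ is discreet in the context Y : U₀, then t and t[ℕ/Y] are twins.

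## 3 A lower bound on conversion derivations

We equip the set model with signals that record whether a computation passes through a type in which Y lies deep. One β-step will change the relevant depth by at most one.

### 3.1 The model

**Values.** Values are generated inductively in five disjoint kinds: numbers, one atom ∘, *types* (sets of values), pairs of values, and functions from a set of values to values.

We use the standard partial interpretation |t|ρ of raw terms [1, 22].

- The value of λx:A.t is a function with domain |A|ρ. It is defined when the body is defined at every argument.
- An application is defined when the argument belongs to the domain of the function.
- Pairs, projections, numerals and rec have their usual meanings, as do Π, Σ, ℕ and Empty.
- An identity type denotes {0} or ∅. The term refl denotes 0, and J denotes its branch. The term abort is undefined.
- Uᵢ denotes the type of all types in the i-th Grothendieck universe.

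This interpretation commutes with substitution of defined terms. If ρ satisfies Γ, then terms typed in Γ are defined and belong to their types, and convertible expressions have equal values.

Call a value *nameable* if it is the value of a closed raw term. There are countably many such values. There are uncountably many 𝕐 ∈ |U₀|, and their function spaces 𝕐 → 𝕐 are distinct. We can therefore fix 𝕐 such that no nameable function has domain 𝕐 → 𝕐. Functions with this domain are *marked*.

**Signals.** By recursion on a value a, define a complete lattice L(a) of *signals*.

- For a number, the atom or a type, L(a) = {⊥ < ⊤}.
- For a pair, L(a₁,a₂) = L(a₁) × L(a₂).
- For a function a, a signal α gives a monotone map α(b,–) : L(b) → L(a(b)) for each b ∈ dom a. The order is pointwise.

For r ∈ ℕ, define κᵣ : L(a) → L(a). It is the identity in the first case and acts componentwise in the second. If a is a marked function, κ₀α = ⊤. In all other function cases, with r′ = max(r−1,0),

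> (κᵣα)(b,γ) = κᵣ′(α(b, κᵣ′γ)).

Thus κᵣ raises the signal at marked positions of depth at least r. By induction on a, the map κᵣ is monotone and idempotent, and

> α ≤ κᵣ₊₁α ≤ κᵣα.

It follows that κᵣκᵣ₊₁ = κᵣ₊₁κᵣ = κᵣ.

**Interpretation.** An environment θ now gives each variable a value and a signal on that value. It *fits* Γ if its values satisfy Γ. Whenever |t|θ is defined, let ⟦t⟧ᵣθ ∈ L(|t|θ) be **κᵣ applied to** the following signal.

| Term | Signal before applying κᵣ |
|---|---|
| x | the signal of x in θ |
| λx:A.t | (b,γ) ↦ ⟦t⟧ᵣ(θ, x ↦ (b,γ)) |
| t u | ⟦t⟧ᵣθ applied to the value of u and to ⟦u⟧ᵣθ |
| (t,u) | (⟦t⟧ᵣθ, ⟦u⟧ᵣθ) |
| πᵢ t | the i-th component of ⟦t⟧ᵣθ |
| S t | ⟦t⟧ᵣθ |
| 0, refl, type formers | ⊥ |
| J with branch u | ⟦u⟧ᵣθ |
| rec(t; u; x.y.v) | γₘ, where m is the value of t |

In the last line, let a₀, …, aₘ be the successive values of the recursion, and set

> γ₀ = ⟦u⟧ᵣθ,
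>
> γᵢ₊₁ = ⟦v⟧ᵣ(θ, x ↦ (i, ⟦t⟧ᵣθ), y ↦ (aᵢ, γᵢ)).

By induction on t, the signal ⟦t⟧ᵣθ is monotone in the signals of θ, which justifies the clause for λ. It is antitone in r and fixed by κᵣ. This last fact gives the variable case of the substitution law, whose other cases are immediate:

> ⟦t[u/x]⟧ᵣθ = ⟦t⟧ᵣ(θ, x ↦ (|u|θ, ⟦u⟧ᵣθ)).

### 3.2 Properties of the model

**Lemma 5 (One level per β-step).** *Suppose a conversion t ≡ t′ of terms or types in Γ has a derivation of cost s. For all r and all θ fitting Γ,*

> ⟦t⟧ᵣ₊ₛθ ≤ ⟦t′⟧ᵣθ and ⟦t′⟧ᵣ₊ₛθ ≤ ⟦t⟧ᵣθ.

*Proof.* We use induction on the derivation and omit θ. By antitonicity, the statement for s implies it for every larger number. This handles reflexivity. Symmetry and type conversion are immediate, as are the rules that move between universes or turn a code into a type. For transitivity, the shifts add.

In a congruence rule, corresponding subterms have equal values, and the extended environments in the table fit the extended contexts. Every clause is monotone, and κᵣ₊ₛ ≤ κᵣ. The claim therefore follows from the premises. For rec, we compare the two sequences γᵢ by induction on i; the shift is s throughout.

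The computation rules for projections, rec and J, and the η-rule for pairs, hold exactly at every r. This follows from the table, idempotence and the substitution law. The η-rule for functions also holds exactly:

> ⟦λx:A. t x⟧ᵣ = κᵣ((b,γ) ↦ κᵣ(⟦t⟧ᵣ(b, κᵣγ))) = κᵣκᵣ₊₁⟦t⟧ᵣ = ⟦t⟧ᵣ.

For β, put Pᵣ = ⟦(λx:A.t) u⟧ᵣ and Qᵣ = ⟦t[u/x]⟧ᵣ. Since the maps κ only raise signals,

> Qᵣ₊₁ ≤ Qᵣ ≤ Pᵣ.  (1)

Conversely, κᵣ⟦u⟧ᵣ₊₁ ≤ κᵣ⟦u⟧ᵣ = ⟦u⟧ᵣ. Hence

> Pᵣ₊₁ = κᵣ₊₁κᵣ(⟦t⟧ᵣ₊₁(x ↦ (|u|, κᵣ⟦u⟧ᵣ₊₁))) ≤ κᵣQᵣ = Qᵣ. ∎

**Lemma 6 (Closed terms are silent).** *If t is closed and has type ℕ, then ⟦t⟧ᵣ = ⊥ for all r.*

*Proof.* Nameable values include the numbers and are closed under application and projection. By substitution, any term defined in an environment of nameable values has a nameable value.

Define *quiet* signals on nameable values. In the two-point lattice, only ⊥ is quiet. On pairs, quietness is componentwise. On a function, α is quiet if α(b,γ) is quiet for every nameable argument b and every quiet γ.

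No nameable function is marked, so induction on values shows that κᵣ preserves quietness. Each clause of the table also preserves it. By induction on terms, every defined term therefore has a quiet signal in any environment of nameable values and quiet signals. Apply this to the empty environment. ∎

The next lemma is a form of parametricity. It holds because no operation inspects a type. Define a relation a′ ◁ (a,α), where α ∈ L(a), by recursion on a′.

- The atom ∘ is related to (a,α) when α = ⊤.
- A number a′ is related to (a,α) when a = a′.
- A type is related to everything.
- A pair is related to (a,α) when a is a pair and the components are related.
- A function a′ is related to (a,α) when a is a function and the following holds: if b′ ∈ dom a′, b ∈ dom a and b′ ◁ (b,γ), then a′(b′) ◁ (a(b), α(b,γ)).

**Lemma 7 (Propagation).** *Suppose ρ ◁ θ pointwise, and both |t|ρ and |t|θ are defined. Then |t|ρ ◁ (|t|θ, ⟦t⟧ᵣθ).*

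*Proof.* By induction on a′, the relation is upward closed in α. We may thus ignore the final κᵣ in each clause, and proceed by induction on t.

Abstraction, application, pairs and projections follow from the definition of ◁. Type formers yield types. The terms 0, refl and S t yield the same number on both sides. For J, use the hypothesis on its branch. For rec, the two scrutinees are the same number, so an inner induction relates the recursions step by step. ∎

### 3.3 The test

Define a plain T : ℕ → 𝕊 by recursion, with

> T 0 V ≡ (V → V) → ℕ and T (S j) V ≡ ℕ → T j V.

Put Up := λi j. T i and Down := λi j. T j. Their step functions are

> up := λi j w. λz:ℕ. w, of type Πi j. [T i] → [T (S i)],
>
> down := λi j w. w 0, of type Πi j. [T (S j)] → [T j].

The following discreet term has type Πm. Num(m) → ℕ:

> test := λm c. c Down down (c Up up (λp : Y → Y. 0)) (λx:Y. x).

It buries a marked function under m abstractions, retrieves it, and applies it.

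**Proposition 8.** *Let m : ℕ be closed with value N, and let Y : U₀ ⊢ c : Num(m). For any closed t′ : ℕ, every derivation of Y : U₀ ⊢ test m c ≡ t′ : ℕ has cost greater than N.*

*Proof.* Interpret Y as (𝕐,⊥), and fix r ≤ N. We first show that ⟦test m c⟧ᵣ = ⊤.

Let W := c Up up (λp. 0), of type [T m]. Its value takes N numbers and returns a marked function. By induction on N, the map κᵣ is constantly ⊤ on the signals of such a value whenever r ≤ N. Hence ⟦W⟧ᵣ = ⊤.

Now apply Lemma 7 to c X s w, where X, s and w are fresh variables. In θ, give them the values and signals of Down, down and W. In ρ, set

> Y ↦ 𝕐,  X ↦ (i, j, V ↦ {∘}),  s ↦ (i, j ↦ the identity of {∘}),  w ↦ ∘.

These environments are related:

- for Y and X, because types are related to everything;
- for s, because down sends an argument with signal ⊤ to a result with signal ⊤;
- for w, because ⟦W⟧ᵣ = ⊤.

By soundness of the set model, |c X s w|ρ belongs to {∘}. Lemma 7 therefore gives ⟦c Down down W⟧ᵣ = ⊤. Applying this term to λx:Y.x again gives ⊤. Using (1) twice, with monotonicity, we obtain ⟦test m c⟧ᵣ = ⊤.

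A derivation of cost r ≤ N would now give ⊤ = ⟦test m c⟧ᵣ ≤ ⟦t′⟧₀ = ⊥, by Lemmas 5 and 6. ∎

## 4 Keeping a type out of the motives

Recursion with motive Num inhabits Num(m) for any m. The result is not discreet, because this motive mentions Y. In this section we obtain discreet inhabitants.

**Theorem 9 (Discreet representation).** *Let f be n-definable. In MLTTₙ₊₁ there are a closed term F° : ℕ → ℕ computing f and a discreet term*

> Y : U₀ ⊢ run : Πx:ℕ. Num(x) → Num(F° x).

We use Church numerals for all iteration at types that mention Y. Plain terms, which may use recursors freely, compute the families X at which these numerals will be needed. A variant of the Diller–Nahm interpretation [9] organises this computation. We work in MLTTₙ₊₁ throughout.

### 4.1 A logic of discreet terms

**Requests.** Fix a plain context Γ. A *family* is a plain type D of *demands*, with a plain scheme R(d) for d : D. A *request* is an element q = (I,δ) of

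> Req D := ΣI:U₀. I → D.

Put R!(q) := ⋀(i:I) R(δ i). We need four plain operations on requests:

- the empty request ∅ has index type Empty;
- the singleton {d} is (ℕ, λi. d);
- for I : U₀, the union ⋃(i:I) (Iᵢ,δᵢ) has index type Σi:I. Iᵢ and sends (i,j) to δᵢ j;
- the binary union of q and q′ is ⋃(k:ℕ) rec(k; q; x.y.q′).

The discreet term λp. p 0 maps [R!{d}] to [R(d)]. The discreet term λp j. p (i,j) restricts a union to its i-th member.

Let Δ be a list of families (D₁,R₁), …, (Dₘ,Rₘ). We say that Δ *forces* a plain scheme Z if there are plain requests q₁, …, qₘ and a discreet term of type

> [R₁!(q₁)] → ⋯ → [Rₘ!(qₘ)] → [Z]

in the context Y : U₀, Γ. Forcing is invariant under conversion and stable under plain substitution.

**Lemma 10.**

1. *Δ forces Rⱼ(d) for each plain d : Dⱼ.*
2. *If Δ forces Z₁, …, Zₖ, where k ≥ 0, and a discreet term has type [Z₁] → ⋯ → [Zₖ] → [Z], then Δ forces Z.*
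3. *Let I : U₀ be plain. If Δ does not depend on i and forces Z in Γ, i : I, then it forces ⋀(i:I) Z in Γ.*

*Proof.* For (1), request {d} from the j-th family and ∅ from the others. For (2), take finite unions of the given requests, restrict, and compose. For (3), take their unions over i : I. The required term abstracts over i, restricts to the i-th members, and applies the given term. ∎

**Formulas.** A *formula* φ consists of a plain type G of *witnesses* and a family (D(g), R(g,–)) for g : G. It should be read as "there is g such that, for all d, R(g,d)".

We write φ₁, …, φₘ ⊨ ψ when the following holds. In Γ extended with witnesses g₁, …, gₘ of the hypotheses, there is a plain witness g of ψ. Moreover, after adding a demand d on g, the families of g₁, …, gₘ force the scheme R(g,d) of ψ.

Let φ = (G,D,R) and ψ = (G′,D′,R′). The connectives are as follows.

| Formula | Witness | Demand | Scheme |
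|---|---|---|---|
| True | a number | a number | λV. ℕ |
| ∀x:A. φ | g : Πx:A. G | x : A and d : D(g x) | R(g x, d) |
| φ ⊃ ψ | u : G → G′ and h : Πg. D′(u g) → Req D(g) | g : G and d : D′(u g) | R!(g, h g d) ⇒ R′(u g, d) |
| φ ∧ ψ | g : G and g′ : G′ | q : Req D(g), q′ : Req D′(g′) and Z : 𝕊 | (R!(g,q) ⇒ R′!(g′,q′) ⇒ Z) ⇒ Z |

Tuples are formed with Σ. The type A can be any plain type, including a large one.

**Lemma 11.** *The relation ⊨ is closed under the intuitionistic natural deduction rules for True, ∀, ⊃ and ∧.*

*Proof.* The hypothesis rule is Lemma 10(1). Weakening uses empty requests, and True is realised by 0. The rules for ∀ abstract or apply the witness, and treat x as part of the demand.

For ⊃-introduction, the premise provides a witness of ψ depending on g, and a request on φ depending on g and d. Abstract these to obtain u and h. Keep the other requests and the discreet term.

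For ⊃-elimination, let the premises have witnesses (u,h) and g. Take u g as witness. Given d, the second premise and Lemma 10(3) force R!(g, h g d). The first premise, at the demand (g,d), forces the implication from this scheme to R′(u g, d). Conclude by Lemma 10(2).

For ∧-introduction, pair the witnesses. Lemma 10(3) forces R!(g,q) and R′!(g′,q′), and we apply Lemma 10(2) to λp p′ k. k p p′. For the first projection, use the demand ({d}, ∅, R(g,d)) and apply the result to λp p′. p 0. The second projection is symmetric. ∎

### 4.2 Induction principles

We define formulas St, read "standard", for the three inductive types. Each has the dummy witness type ℕ.

For k : ℕ, the formula St(k) has demands X : ℕ → ℕ → 𝕊 and scheme Ch(X,k). The bodies of zero and succ show that ⊨ St(0) and St(k) ⊨ St(S k).

**Lemma 12 (Induction).** *For every formula φ(i) over i : ℕ,*

> St(k), φ(0), ∀i. φ(i) ⊃ φ(S i) ⊨ φ(k).

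*Proof.* Let g₀ witness the second hypothesis, and let i ↦ (uᵢ,hᵢ) witness the third. Define a plain witness g(i) of φ(i) by recursion:

> g(0) ≡ g₀ and g(S i) ≡ uᵢ g(i).

Write (Dᵢ,Rᵢ) for its family. Our witness of the conclusion is g(k).

Fix a demand d : Dₖ. We propagate it backwards. By recursion on j, with motive Πi. Req Dᵢ, define plain requests q j i : Req Dᵢ such that

> q 0 i ≡ (Id(ℕ,k,i), λe. the transport of d along e),
>
> q (S j) i ≡ ⋃(a:I) hᵢ g(i) (δ a), where (I,δ) = q j (S i).

Put X i j := Rᵢ!(q j i). We force three schemes.

- The first hypothesis forces Ch(X,k).
- The second forces X 0 k, by Lemma 10(1) and (3).
- Fix i and j, and let (I,δ) = q j (S i). By Lemma 10(1) and (3), the third hypothesis forces

  > ⋀(a:I) (Rᵢ!(hᵢ g(i) (δ a)) ⇒ Rᵢ₊₁(δ a)),

  where i+1 stands for S i. The discreet term λv p a. v a (λb. p (a,b)) turns this into X i (S j) ⇒ X (S i) j. By Lemma 10(3), we may quantify over i and j.

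Applying the first scheme to the other two forces X k 0. Its instance at refl is convertible to Rₖ(d), as required. ∎

The two indices of X are what make all the type equations in this proof definitional. A transport at a type containing Y would not be discreet.

For e : Empty, the formula St(e) has demands Z : 𝕊 and scheme Z.

For e : Id(A,a,b), put E := Σy:A. Id(A,a,y), p₀ := (a,refl) and p := (b,e). By J there is a plain path back : Id(E,p,p₀), which computes to refl when e is refl. The formula St(e) has demands

> X : Πp′:E. Id(E,p,p′) → 𝕊

and scheme X p₀ back ⇒ X p refl. The identity function shows that ⊨ St(refl).

**Lemma 13.** *For e : Empty, we have St(e) ⊨ φ for every φ. For e : Id(A,a,b), we have St(e), φ(a,refl) ⊨ φ(b,e) for every formula φ(y,e′).*

*Proof.* In the first case, obtain a plain witness g by eliminating e. Given d, use the hypothesis at the demand R(g,d).

In the second case, regard φ as a formula over E. Let g₀ witness φ(p₀). By J, define a plain witness g(p′) of φ(p′) with g(p₀) ≡ g₀. Take g(p) as our witness.

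Given a demand d on g(p), transport it along ℓ : Id(E,p,p′). This gives a demand d(p′,ℓ) on g(p′), with d(p,refl) ≡ d. Let X p′ ℓ be the scheme of φ(p′) at g(p′) and d(p′,ℓ). The second hypothesis forces X p₀ back. The first then forces X p refl, which is the goal. ∎

### 4.3 The translation

*Proof of Theorem 9.* We build a model of Tₙ from the plain syntax of MLTTₙ₊₁ modulo conversion. Its contexts and substitutions are the plain ones. A type is a plain type A, its *carrier*, together with a formula St_A(x) over x : A. Terms and context extension are those of the carrier.

Type formers act as usual on carriers. For ℕ, Empty and Id, use the formulas of Sec. 4.2. For the other two, set

> St(v) := ∀x:A. St_A(x) ⊃ St_B(v x), for v : Πx:A.B,
>
> St(v) := St_A(π₁v) ∧ St_B[π₁v/x] (π₂v), for v : Σx:A.B.

Their term formers and equations are inherited from the carriers.

For i < n, interpret the i-th universe by the carrier

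> 𝒰ᵢ := ΣA:Uᵢ₊₁. ΣG : A → Uᵢ₊₁. ΣD : (Πx. G x → Uᵢ₊₁). Πx g. D x g → 𝕊,

with formula True. Decoding takes the four projections.

The code of a type former is the tuple of its carrier and the three components of its formula. This tuple lies in 𝒰ᵢ: the types involved are built from the given ones and from ℕ, Empty and U₀ using Π, Σ and Id, so they lie in Uᵢ₊₁. When i+1 < n, we have 𝒰ᵢ : Uᵢ₊₂, which gives the code of this universe in the next. Lifts repackage the same four components, using cumulativity.

The decoding and lifting equations hold by β and η. All these operations commute with substitution. Initiality therefore gives a translation t ↦ t° that preserves conversion, application and numerals.

We claim that for every term Γ ⊢ t : A of Tₙ, the formulas of the variables in Γ entail St_A(t°). The claim is invariant under conversion, so we can argue by induction on the syntax.

- Variables, substitutions and the rules for Π and Σ follow from Lemma 11 and stability under plain substitution.
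- Codes and lifts have formula True.
- The constructors 0, S and refl were treated in Sec. 4.2.
- For rec with motive P, apply Lemma 12 to the formula St(i) ∧ St_P(rec(i; u°; x.y.v°)). Its base and step follow from the induction hypotheses for u and v, and from the rules for St(0) and St(S i).
- For abort and J, apply Lemma 13 to the formula stating that the result of the elimination is standard.

Now let F define f. Then F° computes f, and the claim gives St(x) ⊨ St(F° x). Set the dummy witness to 0 and unfold this entailment. In the context x, X, we obtain a plain request (I,δ) and a discreet term

> v : [⋀(i:I) Ch(δ i, x)] → [Ch(X, F° x)].

Take run := λx c X. v (λi. c (δ i)). ∎

## 5 Consequences for the algorithms

### 5.1 The two theorems

*Proof of Theorem 1.* Take F° and run from Theorem 9. Put c₀ := zero and cₖ₊₁ := succ k̄ cₖ. Define

> tₖ := test (F° k̄) (run k̄ cₖ) and t′ₖ := tₖ[ℕ/Y].

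The term tₖ is discreet, so these are twins. Each is built from five fixed terms and from numerals at most k by O(k) applications, in which the types match syntactically. Fixing derivations for the five terms and for their instances at ℕ gives (1).

The term t′ₖ is closed, and F° k̄ has value f(k). Proposition 8 gives (2). ∎

*Proof of Theorem 2.* Code syntax by binary strings, read as numbers. Positive soundness has the form ∀x∃y R(x,y), with R primitive recursive. Here R says that if x codes typing derivations of two terms at the same type and context, together with an accepting run on them, then y codes a derivation of their conversion.

Suppose it is provable. Fact 3 gives an n-definable witness function w. The function

> f(k) := max { w(x) : x ≤ 2^(2^k) }

is also n-definable. Apply Theorem 1 to it.

The typing derivations of tₖ and t′ₖ, and the accepting run on them, have polynomial length. Their code xₖ is therefore at most 2^(2^k) for large k. Then w(xₖ) codes a derivation of tₖ ≡ t′ₖ whose cost is at most w(xₖ) ≤ f(k). This contradicts Theorem 1. ∎

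By Proposition 4, positive soundness of the shortcut checker for MLTT₁ is thus true but unprovable in PA. Assuming consistency of MLTT₁ and all its no-confusion properties does not help, since these are true Π₁ statements.

### 5.2 Typed and untyped conversion

As noted in [17, §4.3], untyped declarative conversion can pass through ill-typed terms, which makes it hard to simulate. For β alone, Siles and Herbelin [21] give a simulation for pure type systems without using normalisation. With η we obtain the following gap.

**Corollary 14 (Speed-up).** *The well-typed terms tₖ and t′ₖ of Theorem 1 have an untyped βη-conversion of total size polynomial in k, while every typed conversion between them has cost greater than f(k).*

*Proof.* Change the domains one at a time using Nederpelt's conversion [20]:

> λx:A. u ←β λx:A. (λx:A′. u) x →η λx:A′. u. ∎

### 5.3 Extensions and limits

**Other certificates.** A derivation with sharing unfolds to a tree of at most exponential size. The n-definable functions are closed under exponentiation, so sharing does not escape the bound.

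Nor does it help to grant all derivable typing judgments and type conversions as axioms of cost zero. For term conversions, the proof of Lemma 5 uses these premises only through their validity in the set model. In particular, the bound survives free use of injectivity of Π and Σ as type constructors.

**What we do not prove.** Proposition 4 concerns one universe. Its argument applies to a hierarchy whenever the untyped checker is a decision procedure there, but we have not reproved that meta-theory. Theorems 1 and 2 do not depend on it.

Our translation also spends one universe. It therefore gives unprovability in the theory itself only for the infinite hierarchy.

## 6 Conclusion, related and future work

**Annotations.** Coquand and Sterbac [7], following Streicher, remove the annotations of applications and the codomains of abstractions for a theory with Π-types and universes. Their argument works in primitive recursive arithmetic, and it keeps domains. Theorem 1 shows that, in MLTT₁, no such argument can prove that twins are convertible.

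Felicissimo, Lennon-Bertrand and Leray [10, Prop. 3.1] show from injectivity alone that annotations can be ignored when comparing *normal forms*. Our bound shows that this restriction matters even in a normalising theory. The role of normalisation for domains in pure type systems was studied in [2, 3, 12]. Those results are qualitative, and we know of no earlier lower bound on derivations between twins.

**Techniques.** The maps κᵣ are inspired by the finite projections used by Hyland and Wadsworth to analyse Scott's model D∞ [15]. Lemmas 6 and 7 are logical-relation arguments.

The connectives of Sec. 4 adapt those of Diller and Nahm [9], with small types indexing requests in place of finite sets. Functional interpretations with a standardness predicate appear in [4], and Dialectica models of dependent types in [19]. Attaching extra data to codes is a standard way to build syntactic models [11]. Computing the type at which a Church numeral is needed goes back to Leivant [16] and to Hancock's lenses [14]. Danner and Leivant [8] reach the primitive recursive functions with transfinitely stratified polymorphism.

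**Future work.** For MLTT₁, the strength of the shortcut lies above PA and is bounded by that of normalisation with the injectivity properties. We do not know whether induction up to ε₀ suffices. It would also be useful to extend Theorem 9 to the inductive families of practical proof assistants.
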